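# Finite-Sample Analysis for Zero-Shot Coordination: Minimax Rates for Teams That Learn from Separate Batches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that are trained apart often fail when they must act together, and it has not been known how much data prevents this. We answer the question for cooperative Markov decision processes with $S$ states and effective horizon $H$. Each agent learns from its own batch, and the agents share a random seed but exchange no messages. We show that $\tilde\Theta(H^5\min\{S,H^2\}/\epsilon^4)$ samples per state-action pair are necessary and sufficient for the team's expected return to be $\epsilon$-optimal, for all $\epsilon$ below an absolute constant. A single learner needs only $\tilde\Theta(H^3/\epsilon^2)$. When $S\ge H^2$, the optimal rate is attained by adding the same random perturbation to every agent's rewards and letting each agent plan in its own empirical model. The lower bound holds for all protocols, including those that react to the teammates' past actions.

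## 1 Introduction

Finite-sample guarantees in cooperative multi-agent reinforcement learning (MARL) usually concern one joint policy, computed by a central learner or by agents that communicate. For a discounted Markov decision process (MDP) with horizon $H=1/(1-\gamma)$, an $\epsilon$-optimal policy takes $\tilde\Theta(H^3/\epsilon^2)$ samples per state-action pair (Azar et al., 2013; Agarwal et al., 2020; Li et al., 2020). Communication lets agents divide the sampling effort among themselves (Salgia and Chi, 2024).

In *zero-shot coordination*, agents may agree on a learning algorithm but must run it separately before playing together (Hu et al., 2020; Treutlein et al., 2021). Each agent finds a joint policy and executes its own component. Components of different near-optimal policies can combine into a very poor policy. If the model is known exactly, a common tie-breaking convention solves the problem (Boutilier, 1996). If each agent estimates the model, the agents do not even agree on which actions are tied. Anwar et al. (2024) studied coordination with noisy private knowledge of the model, but to our knowledge its sample complexity has remained open.

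Our starting point is the analysis of decentralized batch MARL by Zhang et al. (2018). They compare every agent's estimate with an exact common solution that no agent computes. They then propagate the error of that solution and the agents' deviations from it as separate terms. In their setting, consensus over a network makes the deviations small, and the output is an average of joint policies. We keep their decomposition and remove the network. Our common solution is the optimal policy of the true MDP under randomly perturbed rewards. Each agent can follow it, on most trajectories, from private data alone.

**Main Contribution.** We prove that the minimax sample complexity per state-action pair is
$$
\tilde\Theta\!\left(\frac{H^5\min\{S,H^2\}}{\epsilon^4}\right).
$$
The result has three parts.

1. A polynomial-time algorithm with stationary policies attains $\tilde O(H^7/\epsilon^4)$.
2. A second algorithm, which is not computationally efficient, attains $\tilde O(SH^5/\epsilon^4)$ for $\epsilon\le1$.
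3. A matching lower bound holds for all protocols. Without a shared seed, no amount of data suffices.

**Related Work.** The closest results concern replicable RL, where two runs with the same seed should return the same policy (Karbasi et al., 2023; Eaton et al., 2023). Karbasi et al. achieve disagreement probability $\rho$ with $\tilde O(SAH^5/(\epsilon^2\rho^2))$ samples per pair, where $A$ is the number of actions. They achieve per-state divergence $\rho$ between stochastic policies with $\tilde O(H^5/(\epsilon^2\rho^2))$ samples per pair. Taking $\rho\approx\epsilon/H$ and $\rho\approx\epsilon/H^2$, respectively, gives $\tilde O(H^7\min\{SA,H^2\}/\epsilon^4)$ for our problem. We improve this by at least a factor $H^2$, up to logarithms. For finite horizons, Hopkins et al. (2025) obtain replicability from $\tilde O(S^2A)$ samples in total, times polynomial factors in the horizon.

Several of our tools have earlier sources. Stability through perturbation goes back to Kalai and Vempala (2005), and Li et al. (2020) perturb rewards to separate tied actions. We also use action gaps (Farahmand, 2011), replace-one stability (Bousquet and Elisseeff, 2002), the total-variance argument of Azar et al. (2013), and an absorbing-state construction like that of Agarwal et al. (2020). Correlated sampling (Kleinberg and Tardos, 2002) is a standard route to replicability (Bun et al., 2023).

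Our lower bound builds on the one-coin argument of Impagliazzo et al. (2022), which already accounts for the exponent of $\epsilon$ in a single decision. Many decisions can be coordinated more cheaply together than one at a time (Raz, 2008; Hopkins et al., 2024), so that argument cannot simply be summed over time. We quantify how much of this saving survives when future states are unknown.

**Notation.** We write $\|\cdot\|$ for the maximum norm, and $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. The symbols $\tilde O,\tilde\Theta$ hide powers of $\log(SAH/\epsilon)$. Throughout, $L\ge\max\{8,\log(SA)\}$ is a parameter, and $[X]_L=(\mathbb E|X|^{L/2})^{2/L}$ for a random variable $X$.

## 2 Problem Formulation

**Definition 2.1 (Multi-Agent MDP with Separate Batches).** There are $N\ge2$ agents and a set $\mathcal S$ of $S\ge2$ states. Agent $i$ has a finite action set $\mathcal A^i\supseteq\{0,1\}$, and $\mathcal A=\prod_i\mathcal A^i$ has cardinality $A$. A pair $x=(s,a)\in\mathcal S\times\mathcal A$ has a known team reward $r(x)\in[0,1]$ and an unknown next-state distribution $P_x$. The discount factor is $\gamma\in[1/2,1)$. Agent $i$ holds a batch $\mathcal D^i$ containing $n$ draws from each $P_x$. All draws are independent.

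Since $N\le\log_2A$, polynomial factors in $N$ are polylogarithmic in the size of the MDP. We display them nonetheless.

**Definition 2.2 (Protocol and Loss).** In a *protocol*, agent $i$ chooses $a^i_t$ as a function of $\mathcal D^i$, private coins, the history $(s_0,a_0,\dots,s_t)$, and a common seed that is independent of the batches. Its *loss* is
$$
\mathrm{Loss}=\max_{s}\Big\{V^*(s)-\mathbb E\Big[\sum_{t\ge0}\gamma^tr(s_t,a_t)\,\Big|\,s_0=s\Big]\Big\},
$$
where $V^*$ is the optimal value and the expectation is over all randomness. We let $n^*(\epsilon)$ be the least $n$ for which some protocol has loss at most $\epsilon$ on every $(P,r)$.

For a kernel $P'$ and reward $r'$, let $V^\pi(P',r')$ be the value of a policy $\pi$, and put $V^\pi=V^\pi(P,r)$. The *solution* of $(P',r')$ is an optimal deterministic policy together with its value. For deterministic $\pi$, we write $x\in\pi$ if $x=(s,\pi(s))$ for some $s$.

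Fix an initial state $s_0$. Let $d^\pi(s)=\sum_t\gamma^t\mathbb P(s_t=s)$ under $\pi$ and the true kernel, and let $d^\pi(s,a)=d^\pi(s)\mathbf 1\{a=\pi(s)\}$. These weights sum to $H$. Finally, $\mathrm{Var}_x(V)$ denotes the variance of $V$ under $P_x$.

## 3 Algorithms

Both algorithms use a vector $Z=(Z_x)$ of independent variables with density
$$
\varphi(z)=\tfrac12(1+|z|/L)^{-L-1}.
$$
Small shifts and small rescalings both change this density by a factor uniformly close to one (Lemma A.1). In both algorithms, agent $i$ computes a deterministic joint policy $\hat\pi^i$, and in state $s$ it plays the $i$-th component of $\hat\pi^i(s)$. We call the resulting team policy $\bar\pi$.

### 3.1 Large State Spaces

The first algorithm aims at agreement only on the states that the team visits.

> **Algorithm 1: Planning with a Common Perturbation**
>
> **Input:** a scale $\eta>0$. The seed is $Z$.
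>
> Each agent $i$ forms the empirical kernel $\hat P^i$ of its batch and outputs the optimal policy $\hat\pi^i$ of $(\hat P^i,r+\eta Z)$.

### 3.2 Small State Spaces

With few states, it is cheaper to agree on the entire policy. For this purpose, noisier pairs receive larger perturbations. We let the batch contain $2n$ draws per pair.

> **Algorithm 2: Correlated Sampling of a Perturbed Policy**
>
> **Input:** a scale $\eta>0$. The seed consists of independent unit exponentials $E_\pi$, one for each deterministic joint policy $\pi$.
>
> Each agent $i$ does the following.
> 1. Form empirical kernels $\check P^i$ and $\hat P^i$ from the two halves of the batch.
> 2. Compute the optimal value $\check V^i$ of $(\check P^i,r)$. Set $\hat\sigma^i_x=(1+\check v^i_x/H)^{1/2}$, where $\check v^i_x$ is the variance of $\check V^i$ under $\check P^i_x$.
> 3. Let $\mu^i$ be the law, over $Z$, of the optimal policy for kernel $\hat P^i$ and rewards $r(x)+\eta\hat\sigma^i_xZ_x$.
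> 4. Output $\hat\pi^i=\arg\min_\pi E_\pi/\mu^i(\pi)$.

## 4 Theoretical Results

### 4.1 Large State Spaces

**Theorem 4.1 (Finite-Sample Bound for Algorithm 1).** With $\eta=(NH^3/(Ln))^{1/4}$, Algorithm 1 satisfies
$$
\mathrm{Loss}\lesssim H\left(\frac{NL^3H^3}{n}\right)^{1/4}.
$$

*Proof.* For a perturbation $\zeta$, let $(\tilde\pi,\tilde V)$ be the solution of $(P,r+\zeta)$. This is the common reference, which no agent knows. Define
$$
\tilde V^\pi=V^\pi(P,r+\zeta),\qquad \Delta(s,a)=\tilde V(s)-r(s,a)-\zeta_{s,a}-\gamma P_{s,a}\tilde V\ge0 .
$$
Let $\mathcal S_u$ be the set of states $s$ at which $\Delta(s,a)\le u$ for some $a\ne\tilde\pi(s)$. We use three results, proved in §5.

**Theorem 4.2 (Error Propagation).** For any $\zeta$, any $u>0$, and any deterministic joint policies $\hat\pi^1,\dots,\hat\pi^N$,
$$
(V^*-V^{\bar\pi})(s_0)\le\underbrace{2H\|\zeta\|}_{\text{Perturbation error}}+\underbrace{H\sum_{s\in\mathcal S_u}d^{\tilde\pi}(s)}_{\text{Near-ties}}+\underbrace{\frac Hu\sum_{i=1}^N(\tilde V-\tilde V^{\hat\pi^i})(s_0)}_{\text{Statistical error}}.
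$$

**Theorem 4.3 (Statistical Error).** Let $\zeta_x=b_xZ_x$ with fixed scales $\eta\le b_x\le1/L$. Let $\hat P$ be an empirical kernel from $n\ge H^3L$ draws per pair, and let $\hat\pi$ be optimal for $(\hat P,r+\zeta)$. Then
$$
\mathbb E(\tilde V-\tilde V^{\hat\pi})(s_0)\lesssim\frac{H^2}{n\eta}.
$$

**Lemma 4.4 (Near-Ties).** If $\zeta=\eta Z$ and $u\le\eta/2$, then $\mathbb E\sum_{s\in\mathcal S_u}d^{\tilde\pi}(s)\le16HLu/\eta$.

The loss never exceeds $H$, so we may assume $n\ge NL^3H^3$. Then $\eta\le1/L$, and the three results together with Lemma A.1(a) give
$$
\mathrm{Loss}\lesssim HL\eta+\frac{H^2Lu}{\eta}+\frac{NH^3}{n\eta u}.
$$
For $u=\eta^2/H\le\eta/2$, each term equals $HL\eta$. This is the claimed bound. ∎

The main ingredient is the $1/n$ rate in Theorem 4.3. It bounds the *sum* of an agent's action gaps along a trajectory, so we avoid paying the worst-case estimation error at every step.

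### 4.2 Small State Spaces

**Theorem 4.5 (Finite-Sample Bound for Algorithm 2).** There are absolute constants $c,C>0$ with the following property. Let $\epsilon,\rho\in(0,1]$, and suppose that
$$
L\ge\log(1/\rho),\qquad\eta=\frac{c\epsilon}{HL},\qquad n\ge\frac{CL^3SH^3}{\epsilon^2\rho^2}.
$$
Then Algorithm 2 satisfies $\mathbb E(V^*-V^{\hat\pi^i})(s_0)\le\epsilon$ and $\mathbb P(\hat\pi^i\ne\hat\pi^j)\le\rho$ for all $s_0,i,j$. Consequently, $\mathrm{Loss}\le\epsilon+NH\rho$.

In particular, Algorithm 2 is a replicable learner, with accuracy measured in expectation, whose horizon factor is the same $H^3$ as in ordinary RL.

### 4.3 Lower Bound and Minimax Rate

**Theorem 4.6 (Lower Bound).** Fix any sizes and discount factor allowed in Definition 2.1, any $n\ge1$, and any protocol.

(a) On some MDP,
$$
\mathrm{Loss}\gtrsim H\min\left\{1,\left(\frac{H\min\{S,H^2\}}{n}\right)^{1/4}\right\}.
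$$

(b) If the seed takes at most $J$ values, then $\mathrm{Loss}\gtrsim H/J$ on some MDP.

**Corollary 4.7 (Minimax Sample Complexity).** There is an absolute constant $c>0$ such that, for $0<\epsilon\le\min\{1,cH\}$ and $L=\max\{8,\log(2SANH/\epsilon)\}$,
$$
\frac{H^5\min\{S,H^2\}}{\epsilon^4}\ \lesssim\ n^*(\epsilon)\ \lesssim\ N^2L^3\,\frac{H^5\min\{S,H^2\}}{\epsilon^4}.
$$
If $S\ge H^2$, this holds for all $0<\epsilon\le cH$.

*Proof.* The left inequality follows from Theorem 4.6(a). For the right one, use Theorem 4.1 if $S\ge H^2$. Otherwise use Theorem 4.5 with accuracy $\epsilon/2$ and $\rho=\epsilon/(2NH)$. ∎

## 5 Proofs of the Main Results

### 5.1 Proof of Theorem 4.2

The perturbation changes every policy's value by at most $H\|\zeta\|$. Hence $V^*-V^{\tilde\pi}\le2H\|\zeta\|$.

Let $\mathcal B$ be the set of states where some $\hat\pi^i$ differs from $\tilde\pi$, and let $\tau$ be its hitting time. The policies $\tilde\pi,\bar\pi,\hat\pi^1,\dots,\hat\pi^N$ coincide outside $\mathcal B$. Therefore
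$$
h(s)=\mathbb E\big[\gamma^\tau\mathbf 1\{\tau<\infty,\ s_\tau=s\}\big]
$$
is the same under all of them, and it is at most $d^\pi(s)$ for each of them. By the strong Markov property,
$$
(V^{\tilde\pi}-V^{\bar\pi})(s_0)\le H\sum_{s\in\mathcal B}h(s).
$$
On $\mathcal S_u$ we use $h\le d^{\tilde\pi}$. At each $s\in\mathcal B\setminus\mathcal S_u$, some agent has $\Delta(s,\hat\pi^i(s))>u$. Thus
$$
\sum_{s\in\mathcal B\setminus\mathcal S_u}h(s)\le\frac1u\sum_i\sum_xd^{\hat\pi^i}(x)\Delta(x)=\frac1u\sum_i(\tilde V-\tilde V^{\hat\pi^i})(s_0),
$$
where the equality is the performance-difference identity. ∎

### 5.2 Proof of Lemma 4.4

We first compute the law of a perturbed solution. Densities are taken with respect to counting measure on policies times Lebesgue measure on values, and $\int$ integrates over both.

**Lemma 5.1 (Law of the Perturbed Solution).** Fix a kernel $P'$, a reward $r'$, and a nonempty set of allowed actions at each state. Let the $\zeta_x$ be independent, with positive continuous densities $f_x$ and distribution functions $F_x$. Let $(\pi,V)$ be the solution of $(P',r'+\zeta)$. For an allowed pair $x=(s,a)$, put
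$$
z_x=z_x(V)=V(s)-r'(x)-\gamma P'_xV,\qquad
\kappa_x=\begin{cases}1,&x\in\pi,\\1-F_x(z_x),&x\notin\pi.\end{cases}
$$

(a) The solution is almost surely unique and has density
$$
p(\pi,V)=\det(I-\gamma P'_\pi)\prod_{x\in\pi}f_x(z_x)\prod_{x\notin\pi}F_x(z_x).\tag{5.1}
$$

(b) Given $(\pi,V)$, each $\zeta_x$ with $x\notin\pi$ has its original law conditioned on $\zeta_x\le z_x$.

(c) We have $\mathbb E\sum_x\kappa_x\le2S$ and $\mathbb E\max_s\sum_a\kappa_{s,a}\le2+\log S$.

*Proof.* Fix $\pi$. The map from $(\zeta_x)_{x\in\pi}$ to the value $V$ of $\pi$ is an affine bijection. Its inverse is $\zeta_x=z_x(V)$, with Jacobian $\det(I-\gamma P'_\pi)>0$. The policy is optimal exactly when $\zeta_x\le z_x(V)$ for all $x\notin\pi$, and equality has probability zero. This proves (a) and (b).

For (c), fix $s$ and condition on the perturbations at all other states. Let $W_v$ be the vector that has $W_v(s)=v$ and satisfies the Bellman optimality equations at the other states. By contraction, $W_v$ is unique and $\|W_v-W_{v'}\|=|v-v'|$. Also $V=W_{V(s)}$.

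Each $z_{s,a}(W_v)$ increases in $v$ at rate at least $1-\gamma$. Hence
$$
\Psi(v)=\prod_aF_{s,a}\big(z_{s,a}(W_v)\big)
$$
increases continuously and strictly from $0$ to $1$. If $V(s)\le v$, then $\zeta_{s,a}\le z_{s,a}(V)\le z_{s,a}(W_v)$ for all $a$. Therefore $\mathbb P(V(s)\le v)\le\Psi(v)$.

Since $\sum_a\kappa_{s,a}\le1-\log\Psi(V(s))$, it follows that $\mathbb P(\sum_a\kappa_{s,a}>1+k)\le e^{-k}$ for all $k\ge0$. Integrating this tail, with a union bound for the maximum, gives (c). ∎

We now prove Lemma 4.4 by applying Lemma 5.1 to $(P,r+\eta Z)$. Here $\Delta(x)=z_x-\zeta_x$. For $x\notin\tilde\pi$, part (b) and Lemma A.1(c) give
$$
\mathbb P\big(\Delta(x)\le u\mid\tilde\pi,\tilde V\big)=1-\frac{F_x(z_x-u)}{F_x(z_x)}\le\frac{8u\kappa_x}{\eta}.
$$
The weights $d^{\tilde\pi}$ depend only on $\tilde\pi$ and sum to $H$. By part (c), the expectation in Lemma 4.4 is at most $8Hu(2+\log S)/\eta\le16HLu/\eta$. ∎

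### 5.3 Proof of Theorem 4.3

**Step (i): Replacing one sample.**

**Lemma 5.2.** Let $p$ be the density (5.1) for an empirical kernel $\hat P$ and $\zeta_x=b_xZ_x$. Let $p'$ be the density after one draw $y$ at the pair $x=(s,a)$ is replaced by $y'$. Fix $(\pi,V)$ and put $D=|V(y)-V(y')|$.

(a) If $x\in\pi$, there is a function $g_s\ge0$, depending only on $(\hat P,\pi,s)$, such that $\hat P_xg_s^2\le H$ and
$$
1-\frac{p'}{p}\le\frac{g_s(y)}n+\frac{2D}{nb_x}.
$$

(b) If $x\notin\pi$ and $D\le nb_x/2$, then $1-p'/p\le8\kappa_xD/(nb_x)$.

*Proof.* The replacement moves $z_x$ by at most $D/n$ and leaves all other thresholds unchanged. Part (b) follows from Lemma A.1(c).

For (a), let $G=(I-\gamma\hat P_\pi)^{-1}$ and $g_s=\gamma\big(G(s,s)-G(\cdot,s)\big)$. Discounted visits to $s$ are largest when the chain starts at $s$, so $0\le g_s\le H$. The identity $G(s,s)=1+\gamma\hat P_xG(\cdot,s)$ gives $\hat P_xg_s\le1$. Hence $\hat P_xg_s^2\le H$.

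By the matrix determinant lemma, the determinant in (5.1) is multiplied by
$$
1+\frac{g_s(y')-g_s(y)}n\ge1-\frac{g_s(y)}n.
$$
By Lemma A.1(b), the factor $f_x(z_x)$ is multiplied by at least $1-2D/(nb_x)$. Both multipliers are positive, and (a) follows. ∎

**Step (ii): The bias of the empirical value.** Fix any allowed action sets and any reward $r'$ with $\|r'\|\le R$, where $R\ge1$. Let $(\hat\pi,\hat V)$ be the solution of $(\hat P,r'+\zeta)$. We claim that
$$
\Big|\mathbb E\big[\hat V-V^{\hat\pi}(P,r'+\zeta)\big](s_0)\Big|\lesssim\frac{H^2R^2}{n\eta}.\tag{5.2}
$$
Subtracting the two Bellman equations for $\hat\pi$ shows that the quantity inside the expectation equals
$$
\gamma\sum_xd^{\hat\pi}(x)\,(\hat P_x-P_x)\hat V.\tag{5.3}
$$

Let $Y$ be one of the draws at $x=(s,a)$, let $Y'$ be an independent copy, and put
$$
\psi(\pi,V)=d^\pi(x)\big(V(Y)-V(Y')\big).
$$
Swapping $Y$ and $Y'$ preserves the law of the draws, changes the sign of $\psi$, and exchanges $p$ and $p'$. Consequently,
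$$
\mathbb E\int\psi p=\tfrac12\,\mathbb E\int\psi\,(p-p')=\mathbb E\int\psi\,(p-p')_+ .
$$
The function $\psi$ vanishes unless $x\in\pi$. Lemma 5.2(a), together with $Dg\le g^2+D^2$ and $\eta\le\min\{1,b_x\}$, now yields
$$
\big|\mathbb E\,\psi(\hat\pi,\hat V)\big|\le\frac1n\,\mathbb E\Big[d^{\hat\pi}(x)\Big(g_s(Y)^2+\frac3\eta\big(\hat V(Y)-\hat V(Y')\big)^2\Big)\Big].
$$
Define
$$
\Gamma_x(V)=\sum_{y,y'}\hat P_x(y)P_x(y')\big(V(y)-V(y')\big)^2 .
$$
We average over the $n$ choices of $Y$, integrate out $Y'$, and sum over $x$. By (5.3), the left side of (5.2) is at most
$$
\frac{H^2}n+\frac3{n\eta}\,\mathbb E\sum_xd^{\hat\pi}(x)\Gamma_x(\hat V).\tag{5.4}
$$

Put $\Xi(U)=\max_x|\Gamma_x(U)-2\mathrm{Var}_x(U)|$. For all vectors $U,V$,
$$
\Gamma_x(V)\le2\Gamma_x(U)+8\|V-U\|^2\le4\mathrm{Var}_x(U)+2\Xi(U)+8\|V-U\|^2.\tag{5.5}
$$
Condition on $\zeta$, and let $U$ be the optimal value of $(P,r'+\zeta)$. It does not depend on the batch. Lemmas A.2 and A.3 give
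$$
\mathbb E\Big[\sum_xd^{\hat\pi}(x)\Gamma_x(\hat V)\,\Big|\,\zeta\Big]\lesssim(R+\|\zeta\|)^2\Big(H^2+H^3\sqrt{\frac Ln}+\frac{H^5L}n\Big).
$$
The last factor is $O(H^2)$ because $n\ge H^3L$. Also $\mathbb E(R+\|\zeta\|)^2\lesssim R^2$ by Lemma A.1(a). Substituting in (5.4) proves (5.2).

**Step (iii): Comparison with the reference.** Now take $r'=r$ and allow all actions. Since $\hat V\ge V^{\tilde\pi}(\hat P,r+\zeta)$,
$$
\tilde V-\tilde V^{\hat\pi}\le\big[\hat V-\tilde V^{\hat\pi}\big]+\big[V^{\tilde\pi}(P,r+\zeta)-V^{\tilde\pi}(\hat P,r+\zeta)\big].
$$
The expectation of the first bracket is bounded by (5.2).

For the second bracket, condition on $\zeta$. Apply (5.2) with reward $r'=r+\zeta$, with only the action $\tilde\pi(s)$ allowed at each $s$, and with a fresh perturbation. A fixed policy's value is linear in the reward, so the fresh mean-zero perturbation disappears in expectation. The conditional mean of the second bracket is therefore $O\big(H^2(1+\|\zeta\|)^2/(n\eta)\big)$. Averaging over $\zeta$ completes the proof. ∎

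### 5.4 Proof of Theorem 4.5

We choose $c$ small and then $C$ large. The common reference is now the vector of true scales
$$
\sigma_x=\big(1+\mathrm{Var}_x(V^*)/H\big)^{1/2}.
$$
Let $\nu^i$ be defined as $\mu^i$ is, with $\sigma$ in place of $\hat\sigma^i$. All these scales lie in $[1,\sqrt H]$. We drop the agent index when only one agent is involved.

**Step (i): Accuracy.** Let $\alpha=\|\hat\sigma-\sigma\|$. The map $z\mapsto\sqrt{1+z^2}$ is 1-Lipschitz, and standard deviation is a seminorm bounded by the maximum norm. Hence
$$
\alpha\le\frac{\|\check V-V^*\|}{\sqrt H}+\frac1H\max_x\big|\mathrm{Var}_{\check P_x}(V^*)-\mathrm{Var}_x(V^*)\big|.
$$
Lemma A.2 gives $\mathbb E\alpha\lesssim\sqrt{H^3L/n}$. By Cauchy–Schwarz and Lemma A.3, every deterministic policy and initial state satisfy
$$
\sum_xd^\pi(x)\sigma_x\le\sqrt{H\cdot13H}\le4H.\tag{5.6}
$$
The perturbation $\eta\hat\sigma_xZ_x$ therefore changes each such policy's value under $P$ by at most $\eta H(4+\alpha)\|Z\|$.

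By Lemma A.4, $\hat\pi$ has law $\mu$ given the batch. Condition on the first half of the batch, and apply Theorem 4.3 with $b=\eta\hat\sigma$. We obtain
$$
\mathbb E(V^*-V^{\hat\pi})(s_0)\lesssim\eta HL+\frac{H^2}{n\eta}.
$$
Our choice of constants makes the left side at most $\epsilon$.

**Step (ii): Replacing the scales.** Fix the batch and suppose $L\alpha\le1/8$. Let $p$ and $p'$ be the densities (5.1) for the kernel $\hat P$ with scales $\eta\sigma$ and $\eta\hat\sigma$. Since $|\log(\hat\sigma_x/\sigma_x)|\le\alpha$, Lemma A.1(b,c) gives
$$
\frac{p'}p=\prod_x(1+\delta_x),\qquad|\delta_x|\le4L\alpha\kappa_x\le\tfrac12 .
$$
The function $p\cdot(1+\delta_x)$ is the density obtained by changing only the scale at $x$. Thus $\int p\,\delta_x=0$. Using $\log(1+\delta)\ge\delta-\delta^2$ and Lemma 5.1(c),
$$
\mathrm{KL}(p\,\|\,p')\le\sum_x\int p\,\delta_x^2\le32L^2\alpha^2S.
$$
Pinsker's inequality gives $\mathrm{TV}(\mu,\nu)\le8L\alpha\sqrt S$, and this bound is trivial when $L\alpha>1/8$. Hence
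$$
\mathbb E\,\mathrm{TV}(\mu,\nu)\le O\Big(\sqrt{SH^3L^3/n}\Big)\le\rho/8.\tag{5.7}
$$

**Step (iii): Replacing the batch.** Let $p_i$ be the density (5.1) for the kernel $\hat P^i$ with scales $\eta\sigma$. Put
$$
\mathcal V=\{(\pi,V):\|V-V^*\|\le\sqrt H\}.
$$
For a solution $(\pi,V)$ drawn from $p_1$, inequality (5.6) and Lemmas A.1 and A.2 give
$$
\big[\|V-V^*\|\big]_L\le O\big(\eta HL+H^2\sqrt{L/n}\big)\le e^{-6}\sqrt H .
$$
By Markov's inequality, $\mathbb E\int_{\mathcal V^c}p_1\le e^{-3L}\le\rho/8$. Cauchy–Schwarz then yields
$$
\mathbb E\,\mathrm{TV}(\nu^1,\nu^2)\le\frac\rho8+\Big(\mathbb E\int_{\mathcal V}\big(\sqrt{p_1}-\sqrt{p_2}\big)^2\Big)^{1/2}.\tag{5.8}
$$

The Efron–Stein inequality states that a function $f$ of independent variables satisfies $\mathrm{Var}f\le\sum_j\mathbb E(f-f^{(j)})_+^2$, where $f^{(j)}$ resamples the $j$-th variable. We apply it to $\sqrt{p_1(\pi,V)}$ at each point of $\mathcal V$, and use
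$$
\big(\sqrt p-\sqrt{p'}\big)_+^2\le p\,(1-p'/p)_+^2 .
$$
On $\mathcal V$ we have $D\le3H\le n\eta/2$, so both parts of Lemma 5.2 apply. Summing over all draws gives
$$
\mathbb E\int_{\mathcal V}\big(\sqrt{p_1}-\sqrt{p_2}\big)^2\lesssim\frac{SH}n+\frac1{n\eta^2}\,\mathbb E\int_{\mathcal V}p_1\sum_x\kappa_x\frac{\Gamma_x(V)}{\sigma_x^2}.
$$
By (5.5), $\Gamma_x(V)/\sigma_x^2\le12H+2\Xi(V^*)$ on $\mathcal V$. This bound depends only on the batch, and its mean is $O(H)$ by Lemma A.2. Given the batch, $\int p_1\sum_x\kappa_x\le2S$. The last display is therefore $O(SH/(n\eta^2))$, so (5.8) is at most $\rho/4$.

Combining this with (5.7) and Lemma A.4,
$$
\mathbb P(\hat\pi^1\ne\hat\pi^2)\le2\,\mathbb E\,\mathrm{TV}(\mu^1,\mu^2)\le2\Big(\frac\rho8+\frac\rho4+\frac\rho8\Big)=\rho .
$$
Finally, $\bar\pi=\hat\pi^1$ except with probability at most $N\rho$, which gives the bound on the loss. ∎

### 5.5 Proof of Theorem 4.6

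**Step (i): The hard instances.** There are $K=S-1$ live states with reward $1$ and one absorbing dead state with reward $0$. Put $q=1/(2H)$. At live state $k$, the team dies with probability

- $q$, if all agents play $0$;
- $q-\theta_k$, if all agents play $1$;
- $1$, otherwise.

A surviving team moves to a uniformly random live state. The initial state is also uniform among the live states. We draw $\theta$ uniformly from $[-w,w]^K$, with $w\le q/2$ chosen below, and bound the average loss. We condition on the seed throughout.

Draw the live states $k_0,k_1,\dots$ in advance, and define agent $i$'s *plan* recursively. Set $a^i_t=1$ if the agent would play $1$ after the history with states $k_0,\dots,k_t$ in which everyone played $a^i_u$ at each time $u<t$. Otherwise set $a^i_t=0$. Given $\theta$ and the states, different agents' plans are independent.

A team that survives has followed all of its members' plans. Its return is therefore at most that of the following comparison policy. If $a^1_t=a^2_t$, everyone plays this common action. Otherwise, the team plays a fatal action.

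Let $\bar V$ be the average of $V^*$ over live states. Always playing $0$ shows that $\bar V\ge2H/3$. Call $a\in\{0,1\}$ *wrong* at $k$ if $a\ne\mathbf 1\{\theta_k>0\}$. A unanimous wrong action has gap $\gamma|\theta_k|\bar V\ge|\theta_k|H/3$. A fatal action has gap at least $\gamma(1-q)\bar V\ge H/4$.

Let $T=\lfloor H/2\rfloor\ge H/4$, and define
$$
I=\mathbf 1\{a^1_t\ne a^2_t\text{ for some }t<T\},\qquad
\varrho=\sum_{t<T}|\theta_{k_t}|\,\mathbf 1\{a^1_t\text{ is wrong at }k_t\}.
$$
Note that $\varrho\le Tw\le1/8$. If the two plans agree before time $t<T$, then $\gamma^t$ times the conditional probability of surviving to time $t$ is at least $\gamma^t(1-3q/2)^t\ge1/8$. By the performance-difference identity, the loss is at least
$$
\frac18\,\mathbb E\Big[\frac H4I+\frac H3(1-I)\varrho\Big]\ge\frac H{64}\,\mathbb E[I+\varrho].\tag{5.9}
$$
This holds for each fixed $\theta$, and hence on average.

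**Step (ii): A gradient bound.** A batch can be generated from its death counts $X^i_k\sim\mathrm{Bin}(n,q-\theta_k)$ and from coins that do not depend on $\theta$. Let $\Phi(\theta)=\mathbb E_\theta f$, where $f$ is a $[0,1]$-valued function of the counts of agents 1 and 2.

Then $\partial_k\Phi=\mathbb E_\theta[f\xi_k]$, where $\xi_k$ is the score for $\theta_k$. The scores are independent and centered, and
$$
\mathbb E_\theta\,\xi_k^2=\frac{2n}{(q-\theta_k)(1-q+\theta_k)}\le16nH .
$$
Bessel's inequality and $\mathrm{Var}f\le1/4$ give
$$
\|\nabla\Phi\|_2\le\Lambda:=2\sqrt{nH}.\tag{5.10}
$$

**Step (iii): The cost of each decision.** From now on, expectations include $\theta$. Put $\beta=\mathbb EI$, and define
$$
h_t(\theta)=\mathbb P\big(a^1_u\ne a^2_u\text{ for some }u<t\mid\theta,k_0,\dots,k_{t-1}\big),
$$
$$
m_t(\theta)=\mathbb P\big(a^1_t=1\mid\theta,k_0,\dots,k_t\big).
$$
Both functions satisfy (5.10). Moreover, $h_0=0$, $h_{t+1}\ge h_t$, and $\mathbb Eh_T=\beta$.

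Fix $t<T$. Condition on $k_0,\dots,k_t$ and on all coordinates of $\theta$ except $\theta_{k_t}$. Then $\theta$ is uniform on a segment $\ell$ of length $2w$. At least one of the following cases occurs.

*Case 1: $m_t<2/3$ on all of $\ell$, or $m_t>1/3$ on all of $\ell$.* Agent 1 is wrong with probability at least $1/3$ throughout one half of $\ell$. The $t$-th term of $\varrho$ thus has conditional mean at least $w/12$. Summed over $t$, the probabilities of this case are at most $12\,\mathbb E\varrho/w$.

*Case 2: Case 1 fails, and $h_t\le1/6$ on $\ell$.* The function $m_t$ is $\Lambda$-Lipschitz and crosses $[1/3,2/3]$. It therefore lies in this interval on a set of length at least $1/(3\Lambda)$. On that set, independence of the plans gives $\mathbb P(a^1_t\ne a^2_t)\ge1/3$, so $h_{t+1}-h_t\ge1/6$. The conditional mean of $h_{t+1}-h_t$ is at least $1/(36\Lambda w)$. Summed over $t$, the probabilities of this case are at most $36\Lambda w\beta$.

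*Case 3: $h_t>1/6$ somewhere on $\ell$.* The maximum of $(h_t-1/12)_+$ on $\ell$ is at most its mean plus its total variation. Hence
$$
h_t+2w\,|\partial_{k_t}h_t|\,\mathbf 1\{h_t>1/12\}
$$
has conditional mean at least $1/12$. We now use that the next state is unknown in advance: $k_t$ is uniform and independent of $(\theta,k_0,\dots,k_{t-1})$. By (5.10), Cauchy–Schwarz and Markov's inequality,
$$
\mathbb E\big[|\partial_{k_t}h_t|\,\mathbf 1\{h_t>1/12\}\big]\le\frac\Lambda{\sqrt K}\,\mathbb P(h_t>1/12)\le\frac{12\Lambda\beta}{\sqrt K}.
$$
For each $t$, this case has probability at most $12\beta+288\Lambda w\beta/\sqrt K$.

We add the three cases over all $t<T$ and divide by $T$. With $M=\min\{T,\sqrt K\}$, this gives
$$
1\le\frac{12\,\mathbb E\varrho}{Tw}+12\beta+\frac{324\,\Lambda w\beta}M .
$$
Choose $w=\min\{q/2,\sqrt{M/(\Lambda T)}\}$. Then $Tw\le\min\{1,M/(\Lambda w)\}$, and therefore
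$$
\beta+\mathbb E\varrho\gtrsim Tw\gtrsim\min\Big\{1,\Big(\frac{HM^2}n\Big)^{1/4}\Big\}.
$$
Since $M^2\gtrsim\min\{S,H^2\}$, part (a) follows from (5.9) after averaging over the seed.

**Step (iv): Small seeds.** Take $K=1$, make all other states dead, and set $w=q/2$. Condition on a seed value of probability at least $1/J$.

If $m_t(\theta)\in[1/3,2/3]$ for some $t<T$ and some $\theta$, then $\mathbb E[I\mid\theta]\ge1/3$. Otherwise, by continuity, each $m_t$ stays on one side of this interval. Each $a^1_t$ is then wrong with probability at least $2/3$ at one of the endpoints $\theta=\pm w$. Hence $\mathbb E[\varrho\mid\theta]\ge Tw/3\ge1/48$ at one endpoint.

In either case, (5.9) gives a conditional loss of order $H$ at some $\theta$. The other seed values contribute nonnegative loss, which proves (b). ∎

## 6 Conclusions

We have determined, up to logarithmic factors, how much data separately trained agents need in order to act as a near-optimal team. With fewer than $H^2$ states, it is optimal to agree on a whole policy. With more, it is optimal to agree only along the realized trajectory, and a common reward perturbation achieves this.

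Three questions remain open in this setting: the exact dependence on $N$ and the logarithms, the rate for $\epsilon>1$ when $S<H^2$, and whether the rate for small state spaces can be attained in polynomial time. Two-team zero-sum games are a natural next step, since an opponent could steer play toward the states where teammates disagree.

## Appendix A: Auxiliary Results

**Lemma A.1 (The Perturbation Law).** Let $f_b(z)=\varphi(z/b)/b$, with distribution function $F_b$.

(a) We have $\mathbb EZ_x=0$ and $[\|Z\|]_L\le9L$.

(b) We have
$$
|\log f_b(z+u)-\log f_b(z)|\le2|u|/b,\qquad|\log f_{b'}(z)-\log f_b(z)|\le L|\log(b'/b)|.
$$

(c) If two positive densities satisfy $|\bar f/f-1|\le\lambda$, their distribution functions satisfy $|\bar F/F-1|\le2\lambda(1-F)$. In particular, for $|u|\le b/2$,
$$
\Big|\frac{F_b(z+u)}{F_b(z)}-1\Big|\le\frac{8|u|}b\big(1-F_b(z)\big).
$$

*Proof.* (a) The density is symmetric. The variable $W=1+|Z_x|/L$ has tail $\mathbb P(W>v)=v^{-L}$ for $v\ge1$, so $\mathbb EW^{L/2}=2$. Hence $[\|Z\|]_L\le L(2SA)^{2/L}\le9L$.

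(b) We have $|(\log\varphi)'|\le(L+1)/L\le2$ almost everywhere. The derivative of $\log f_b(z)$ with respect to $\log b$ is $-1+(L+1)|z|/(Lb+|z|)$, which lies in $[-1,L]$.

(c) Integrating over either tail gives $|\bar F-F|\le\lambda\min\{F,1-F\}\le2\lambda F(1-F)$. For a shift with $|u|\le b/2$, part (b) permits $\lambda=4|u|/b$. ∎

**Lemma A.2 (Concentration).** For fixed functions $g_x:\mathcal S\to[-1,1]$,
$$
\Big[\max_x|(\hat P_x-P_x)g_x|\Big]_L\lesssim\sqrt{L/n}.
$$
Further, fix a reward $r'$ with $\|r'\|\le R$, and let $U$ and $\hat U$ be the optimal values of $(P,r')$ and $(\hat P,r')$, for any fixed allowed action sets. Then $[\|\hat U-U\|]_L\lesssim H^2R\sqrt{L/n}$. Both $\Xi(U)$ and $\max_x|\mathrm{Var}_{\hat P_x}(U)-\mathrm{Var}_x(U)|$ have $[\cdot]_L$-norm $O(H^2R^2\sqrt{L/n})$.

*Proof.* Hoeffding's inequality bounds each term of the first maximum by $O(\sqrt{L/n})$ in the norm $[\cdot]_L$. Taking the maximum costs a factor $(SA)^{2/L}\le e^2$.

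By contraction, $\|\hat U-U\|\le H\max_x|(\hat P_x-P_x)U|$, and $\|U\|\le HR$. For the variances, apply the first bound to $U$ and $U^2$ after rescaling. For $\Xi(U)$, apply it to
$$
g_x(y)=\sum_{y'}P_x(y')\big(U(y)-U(y')\big)^2,
$$
which is bounded by $4H^2R^2$ and satisfies $P_xg_x=2\mathrm{Var}_x(U)$. ∎

**Lemma A.3 (Total Variance).** With $U$ as in Lemma A.2, every allowed deterministic policy $\pi$ satisfies $\sum_xd^\pi(x)\mathrm{Var}_x(U)\le12H^2R^2$.

*Proof.* For $x=(s,a)$, let $\Delta'(x)=U(s)-r'(x)-\gamma P_xU\ge0$. The performance-difference identity gives $\sum_xd^\pi(x)\Delta'(x)\le2HR$. Moreover,
$$
\gamma\mathrm{Var}_x(U)\le\gamma P_xU^2-(\gamma P_xU)^2\le\big(\gamma P_xU^2-U(s)^2\big)+2HR\big(R+\Delta'(x)\big).
$$
Against the weights $d^\pi$, the first term telescopes to $-U(s_0)^2\le0$, and the second sums to at most $6H^2R^2$. The claim follows since $\gamma\ge1/2$. ∎

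**Lemma A.4 (Correlated Sampling).** Let $\mu,\nu$ be positive distributions on a finite set, and let $(E_\pi)$ be independent unit exponentials. Then $\arg\min_\pi E_\pi/\mu(\pi)$ has law $\mu$. It differs from $\arg\min_\pi E_\pi/\nu(\pi)$ with probability at most $2\,\mathrm{TV}(\mu,\nu)$.

*Proof.* Integrating over $E_\pi$ shows that both minimizers equal $\pi$ with probability
$$
\Big(\sum_{\pi'}\max\Big\{\frac{\mu(\pi')}{\mu(\pi)},\frac{\nu(\pi')}{\nu(\pi)}\Big\}\Big)^{-1}\ge\frac{\min\{\mu(\pi),\nu(\pi)\}}{1+\mathrm{TV}(\mu,\nu)}.
$$
For $\nu=\mu$, the left side equals $\mu(\pi)$, which proves the first claim. Summing over $\pi$ shows that the minimizers agree with probability at least $(1-\mathrm{TV})/(1+\mathrm{TV})\ge1-2\,\mathrm{TV}$. ∎
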